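# A Short Proof of Sample Average Consistency for Function Networks with Partial Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge gradient for function networks with partial evaluations (p-KGFN) values an experiment by an expected maximum of expectations. In practice both expectations are replaced by sample averages. Buathong et al. (2024) showed that the resulting optimal values and maximizers converge almost surely. We give a short, self-contained proof of their theorem. After the Gaussian samples are rounded to a finite grid, the estimator depends only on finitely many empirical frequencies, and the scalar strong law of large numbers suffices. The convergence of optimal values also extends to discontinuous costs and to noise-free models whose posterior variance vanishes.

## 1. Introduction

Bayesian optimization (BO) chooses each expensive experiment by maximizing an acquisition function. When the objective is computed by a network of functions, an experiment may consist of evaluating a single node. Buathong et al. (2024) introduced p-KGFN for this setting. They maximize it by sample average approximation (SAA), and their Theorem 1 states that this approximation is consistent.

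The difficulty is that a maximum separates the two sample averages, and all outer samples share the same inner samples. The original proof uses five lemmas. It obtains pointwise convergence from a cited uniform law of large numbers, a truncation, and Gaussian tail estimates. It then reaches uniform convergence through shrinking neighborhoods, a finite subcover, and a strong law for double averages with dependent terms.

We discretize the noise instead of the decision variables. This has three benefits:

1. Uniform convergence follows in one step. The only probabilistic limit theorem needed is the strong law for i.i.d. real random variables.
2. That step needs no continuity in the point being evaluated, so optimal values converge for any noise level and any cost bounded away from zero.
3. The role of continuity becomes explicit. Two examples show that the continuity used tacitly in the original proof cannot simply be omitted.

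## 2. Related Work

**SAA in BO.** Balandat et al. (2020) proved consistency of SAA for the knowledge gradient when the prior is smooth and the inner expectation is exact. They remarked that a sampled inner expectation can be treated similarly. The function network model is due to Astudillo and Frazier (2021), and Buathong and Frazier (2025) developed a faster variant of p-KGFN. The only earlier proof of the present theorem that we know is that of Buathong et al. (2024, Appendix B). We keep their reparametrization and reprove their linear growth bound.

**Nested stochastic optimization.** Shapiro (2003) and Keehan and Royset (2025) studied the consistency of approximations to multistage problems. Hu et al. (2020) and Şen et al. (2026) bounded the sample complexity of nested objectives under Lipschitz assumptions. We use none of these results.

**Discretizing the noise.** Our ingredients are classical, and our contribution is to combine them for this theorem. Uniform laws over equicontinuous classes go back to Ranga Rao (1962). Our Lemma 2 is a nested version of that principle, proved directly. Stability of nested values under changes in the noise underlies the nested distance of Pflug and Pichler (2012). Backhoff et al. (2022) round each stage of a process to a grid to define an estimator, whereas our grid appears only in the analysis. The passage from uniform convergence to convergence of maximizers is standard (Rubinstein and Shapiro, 1993).

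## 3. Problem Statement and Statistical Model

### 3.1. Problem Statement

The network has scalar-valued nodes $f_1,\dots,f_K$ and a design $x$ in a nonempty compact set $\mathbb X\subset\mathbb R^d$. Node $\ell$ receives the outputs of its parents $\mathcal J(\ell)\subseteq\{1,\dots,\ell-1\}$ and the coordinates $x_{\mathcal I(\ell)}$. Its domain is the closed set $D_\ell=\mathbb R^{|\mathcal J(\ell)|}\times\mathbb X_{\mathcal I(\ell)}$. The objective is the output of node $K$.

We fix the data from $n$ iterations and a node $k$ to evaluate next. Its feasible inputs form a nonempty compact set $\mathbb Z=\mathbb Z_{n,k}\subseteq D_k$, and evaluating it at $z$ costs $c(z)$.

### 3.2. Statistical Model

The nodes have independent Gaussian process priors with continuous, bounded mean and covariance functions. Observations have noise variance $\lambda\ge0$. Let $\mu_\ell$ and $\Sigma_\ell$ be the current posterior mean and covariance of $f_\ell$. These are also continuous and bounded, because the regression formulas build them from the prior functions by finitely many sums and products.

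For $z\in\mathbb Z$ and $t\in D_k$, put

$$
s_z(t)=\frac{\Sigma_k(t,z)}{\sqrt{\Sigma_k(z,z)+\lambda}}.
$$

If the denominator vanishes, the observation is uninformative and we put $s_z=0$. An observation at $z$ with standardized value $u$ changes the mean of $f_k(t)$ to $\mu_k(t)+s_z(t)u$ and its variance to $\Sigma_k(t,t)-s_z(t)^2$.

## 4. The p-KGFN Acquisition Function

Given $v=(u,w)\in\mathbb R\times\mathbb R^K$, define for $\ell=1,\dots,K$

$$
t_\ell=(y_{\mathcal J(\ell)},x_{\mathcal I(\ell)}),\qquad
y_\ell=\mu_\ell(t_\ell)+r_\ell u+\bigl|\Sigma_\ell(t_\ell,t_\ell)-r_\ell^2\bigr|^{1/2}w_\ell, \tag{1}
$$

where $r_k=s_z(t_k)$ and $r_\ell=0$ for $\ell\ne k$. The absolute value changes nothing here, but it makes the formula defined for every real $r_\ell$. Write $Y_z(v,x)=y_K$.

Let $U\sim\mathcal N(0,1)$ and let $W$ be an independent standard normal vector in $\mathbb R^K$. Then $Y_z(U,W,x)$ is a draw of the objective under the updated posterior, and p-KGFN is

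$$
\alpha(z)=\frac{\mathbb E_U\max_{x\in\mathbb X}\mathbb E_W Y_z(U,W,x)-\nu_n^*}{c(z)}.
$$

The constant $\nu_n^*$ is the largest current posterior mean of the objective.

## 5. Maximization of p-KGFN

### 5.1. Consistency of the Monte Carlo Estimator

Let $(U_i)$ be i.i.d. copies of $U$ and $(W_j)$ be i.i.d. copies of $W$. Let $J=J(I)\to\infty$ at any rate. The SAA estimator is

$$
\hat\alpha_I(z)=\frac{\frac1I\sum_{i=1}^I\max_{x\in\mathbb X}\frac1J\sum_{j=1}^J Y_z(U_i,W_j,x)-\nu_n^*}{c(z)}.
$$

Set $\varphi^*=\sup_{\mathbb Z}\alpha$, $\hat\varphi_I=\sup_{\mathbb Z}\hat\alpha_I$, and $Z^*=\arg\max_{\mathbb Z}\alpha$.

**Theorem 1.** *In the setting of Section 3, suppose that $\inf_{\mathbb Z}c>0$. With probability one, the following hold as $I\to\infty$.*

*(a) $\sup_{\mathbb Z}|\hat\alpha_I-\alpha|\to0$. In particular, $\hat\varphi_I\to\varphi^*$.*

*(b) Every sequence of maximizers $\hat z_I$ of $\hat\alpha_I$ satisfies $\alpha(\hat z_I)\to\varphi^*$.*

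*(c) If $c$ and $(z,t)\mapsto s_z(t)$ are continuous, then $\alpha$ and $\hat\alpha_I$ attain their maxima, and every such sequence satisfies $\operatorname{dist}(\hat z_I,Z^*)\to0$.*

The condition on $s_z$ holds whenever $\Sigma_k(z,z)+\lambda>0$ on $\mathbb Z$. Appendix A contains the proof.

### 5.2. Relation to the Original Statement

The conclusions of Buathong et al. (2024, Theorem 1) are $\hat\varphi_I\to\varphi^*$ and $\operatorname{dist}(\hat z_I,Z^*)\to0$ almost surely. Their statement mentions continuity only for the prior means and "variances". Their proof, however, divides by $\sqrt{\Sigma_k(z,z)+\lambda}$, and their Lemma 1 treats $Y_z(v,x)/c(z)$ as a composition of continuous functions. It therefore uses continuous covariance functions, a continuous cost, and a continuous update $s_z(t)$.

Theorem 1 gives both conclusions in that setting. It gives the first conclusion without the last two conditions. Appendix B shows that the original statement is false if any one of the three is omitted, so we state them explicitly.

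## 6. Conclusion

Rounding the noise reduces the consistency of p-KGFN to the convergence of cell frequencies and a second moment. The proof uses the samples only through these limits, so it applies to any sampling scheme that satisfies them. Like the original argument, it gives no rate of convergence. It also treats the inner maximum as exact, so it does not address the heuristic candidate sets used in implementations.

## Appendix A. Proof of Theorem 1

We set up notation, prove two lemmas, and then deduce the theorem. Throughout, $|v|$ is the Euclidean norm. For a function $g(v,x)$, write

$$
Tg=\mathbb E_U\max_x\mathbb E_W\,g(U,W,x),\qquad
T_Ig=\frac1I\sum_{i=1}^I\max_x\frac1J\sum_{j=1}^J g(U_i,W_j,x).
$$

Every $g$ below is Borel in $v$, continuous in $x$, and bounded by a multiple of $1+|v|$. The maxima are therefore attained, measurable, and integrable.

Let $\mathbb E$ denote expectation over $v=(U,W)$, and let $\mathbb E_I$ denote the average over the $IJ$ points $v=(U_i,W_j)$. Since $|\max F-\max F'|\le\max|F-F'|$,

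$$
|Tg-Tg'|\le\mathbb E\max_x|g-g'|,\qquad
|T_Ig-T_Ig'|\le\mathbb E_I\max_x|g-g'|. \tag{2}
$$

Call a family of maps indexed by $z\in\mathbb Z$ *regular* if, on each bounded subset of their domain, the maps share a bound and a modulus of continuity.

**Lemma 1.** *The family $(Y_z)$ is regular, and $|Y_z(v,x)|\le C(1+|v|)$ for a constant $C$ independent of $z$, $v$, and $x$.*

*Proof.* The Cauchy–Schwarz inequality for the covariance $\Sigma_k$ gives

$$
s_z(t)^2\le\Sigma_k(t,t),\qquad
\bigl(s_z(t)-s_z(t')\bigr)^2\le\Sigma_k(t,t)-2\Sigma_k(t,t')+\Sigma_k(t',t').
$$

The right sides are continuous and do not involve $z$, so $(s_z)$ is regular. A fixed continuous map on a closed Euclidean set is regular too. Forming tuples preserves regularity. So does composition, because the inner maps send a bounded set into one common bounded set. Recursion (1) builds $Y_z$ from $s_z$ and fixed continuous maps by these two operations, so $(Y_z)$ is regular.

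The growth bound follows from (1) with $\ell=K$, since $\mu_K$ and $\Sigma_K$ are bounded and $r_K^2\le\Sigma_K(t_K,t_K)$. ∎

**Lemma 2.** *Almost surely, $\sup_{z\in\mathbb Z}|T_IY_z-TY_z|\to0$.*

*Proof.* For an integer $m\ge1$, let $\rho_m$ round each coordinate toward zero onto the finite grid of multiples of $1/m$ in $[-m,m]$. Then $|\rho_mv|\le|v|$, and $\rho_mv\to v$ uniformly on bounded sets as $m\to\infty$.

For grid points $a\in\mathbb R$ and $b\in\mathbb R^K$, put $p_a=\mathbb P(\rho_mU=a)$ and $q_b=\mathbb P(\rho_mW=b)$. Let $\hat p_a$ and $\hat q_b$ be the corresponding frequencies among $U_1,\dots,U_I$ and $W_1,\dots,W_J$. Countably many applications of the scalar strong law show that almost surely, for all $m$, $a$, and $b$,

$$
\hat p_a\to p_a,\qquad \hat q_b\to q_b,\qquad
\mathbb E_I|v|^2=\frac1I\sum_{i=1}^I U_i^2+\frac1J\sum_{j=1}^J|W_j|^2\to K+1. \tag{3}
$$

Fix an outcome satisfying (3). The rest of the argument is deterministic.

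Let $\varepsilon>0$ and put $Y_z^m(v,x)=Y_z(\rho_mv,x)$. We claim that some $m$ satisfies

$$
|Y_z(v,x)-Y_z^m(v,x)|\le\varepsilon(1+|v|^2)\qquad\text{for all }z,v,x. \tag{4}
$$

By Lemma 1, the left side is at most $2C(1+|v|)$. Thus (4) holds outside a ball that does not depend on $m$. Inside that ball, regularity makes the left side at most $\varepsilon$ for large $m$. Fix such an $m$.

For the rounded function, both nested quantities are finite sums:

$$
T_IY_z^m=\sum_a\hat p_a\max_x\sum_b\hat q_b\,Y_z(a,b,x),\qquad
TY_z^m=\sum_a p_a\max_x\sum_b q_b\,Y_z(a,b,x).
$$

By Lemma 1, one constant $M$ bounds $|Y_z(a,b,x)|$ for all $z$, $x$, and grid points $(a,b)$. Replacing first $\hat q$ by $q$ and then $\hat p$ by $p$ gives

$$
\sup_z|T_IY_z^m-TY_z^m|\le M\sum_b|\hat q_b-q_b|+M\sum_a|\hat p_a-p_a|\longrightarrow0.
$$

By (2) and (4), undoing the rounding changes $T_IY_z^m$ by at most $\varepsilon(1+\mathbb E_I|v|^2)$ and changes $TY_z^m$ by at most $\varepsilon(K+2)$. Hence, by (3),

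$$
\limsup_{I\to\infty}\ \sup_z|T_IY_z-TY_z|\le2(K+2)\varepsilon.
$$

Since $\varepsilon$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 1.* We have $\hat\alpha_I(z)-\alpha(z)=(T_IY_z-TY_z)/c(z)$ and $\inf c>0$. Lemma 2 therefore gives $\delta_I:=\sup_{\mathbb Z}|\hat\alpha_I-\alpha|\to0$ almost surely. Parts (a) and (b) follow from

$$
|\hat\varphi_I-\varphi^*|\le\delta_I,\qquad
\varphi^*\ge\alpha(\hat z_I)\ge\hat\varphi_I-\delta_I\ge\varphi^*-2\delta_I.
$$

Under the hypothesis of (c), recursion (1) shows that $Y_z(v,x)$ is continuous on the compact set $\mathbb Z\times\mathbb X$ for each $v$. Thus $\max_x|Y_{z'}(v,x)-Y_z(v,x)|\to0$ as $z'\to z$, and this maximum is at most $2C(1+|v|)$. By (2) and dominated convergence, $\alpha$ and $\hat\alpha_I$ are continuous, so they attain their maxima. By (b), every limit point of $(\hat z_I)$ lies in $Z^*$. Since $\mathbb Z$ is compact, $\operatorname{dist}(\hat z_I,Z^*)\to0$. ∎

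## Appendix B. Additional Details on the Continuity Conditions

These examples support Section 5.2 and play no part in the proof. In both, $\xi$ and $\eta$ are independent standard normal variables under the prior, and $J=I$.

### B.1. A Discontinuous Cost or Update

Take $K=1$, no data, $\lambda=0$, and $\mathbb X=\mathbb Z=\{x:\tfrac12\le|x|\le1\}\cup\{-4,4\}$. Let

$$
f(\pm4)=\pm4\xi,\qquad f(x)=A(x)(|x|\xi+\eta)\ \text{ for }|x|\le1,\qquad c(z)=\frac{e^{|z|}}{\sqrt{1+z^2}}.
$$

Consider two variants:

1. Take $A\equiv1$ and double the cost at the single point $z=1$. The update $s_z$ is continuous and the cost is not.
2. Take $A(x)=(1-x)/2$. The cost is continuous, but the variance vanishes at $z=1$.

In both, the prior has mean zero and a continuous, bounded covariance, and $\nu_n^*=0$.

Write $f(x)=\beta_1(x)\xi+\beta_2(x)\eta$. For $z\notin\{1,\pm4\}$,

$$
Y_z(u,w,x)=\frac{\bigl(|z|\beta_1(x)+\beta_2(x)\bigr)u+\bigl|\beta_1(x)-|z|\beta_2(x)\bigr|\,w}{\sqrt{1+z^2}}.
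$$

This depends on $z$ only through $|z|$, and continuously. So $\hat\alpha_I$ takes all its values on the compact set $[-1,-\tfrac12]\cup\{1,\pm4\}$. Its restriction to that set is continuous, and it always has a maximizer.

For $|x|\le1$ we have $\beta_1,\beta_2\in[0,1]$. When $w\ge0$, the maximum over $x$ is therefore attained at $4$ or $-4$ and equals $4(|z||u|+w)/\sqrt{1+z^2}$. Put $\kappa=\mathbb E|U|$, $\kappa_I=\frac1I\sum_i|U_i|$, and $\bar W_I=\frac1I\sum_jW_j$. For $z\notin\{1,\pm4\}$,

$$
\alpha(z)=4\kappa|z|e^{-|z|},\qquad
\hat\alpha_I(z)=4(\kappa_I|z|+\bar W_I)e^{-|z|}\quad\text{if }\bar W_I\ge0.
$$

Also $\alpha(\pm4)=4\kappa\sqrt{17}\,e^{-4}$, while $\alpha(1)$ equals $2\kappa/e$ in the first variant and $0$ in the second. Hence $Z^*=\{-1\}$.

Almost surely, $\kappa_I\to\kappa$ and $\bar W_I\to0$. Moreover, $\bar W_I>0$ infinitely often, because a centered Gaussian random walk oscillates. By Theorem 1(a), the points $1$ and $\pm4$ are eventually not maximizers of $\hat\alpha_I$. For large $I$ with $\bar W_I>0$, differentiation then shows that $\hat z_I=1-\bar W_I/\kappa_I$ is a maximizer. Along these indices, $\operatorname{dist}(\hat z_I,Z^*)\to2$.

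### B.2. Continuous Variances with a Discontinuous Covariance

Let $G\subset\mathbb R$ be open and dense with Lebesgue measure at most $\tfrac12$. Let $h=1$ on $G$ and $h=-1$ elsewhere. Consider the two-node chain

$$
f_1(x)=x+\xi,\qquad f_2(t)=h(t)\eta,
$$

with $\mathbb X=\mathbb Z=[0,1]$, $k=1$, $\lambda=1$, and $c\equiv1$. The prior means are continuous and bounded, and both prior variances are identically $1$.

Condition on one observation at each node. Let $\theta$ and $\gamma$ be the posterior means of $\xi$ and $\eta$, and suppose the data give $\gamma>0$. Both posterior variances equal $\tfrac12$, so

$$
Y_z(u,w,x)=\gamma\,h\!\left(x+\theta+\frac u{\sqrt6}+\frac{w_1}{\sqrt3}\right)+\frac{w_2}{\sqrt2}.
$$

The $\mathcal N(0,\tfrac13)$ density is less than $1$. For fixed $u$ and $x$, the argument of $h$ thus lies in $G$ with probability at most $\tfrac12$, which gives $TY_z\le0$.

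On the other hand, a finite intersection of translates of $G$ is dense. For each $U_i$, some $x\in[0,1]$ therefore places all $J$ sampled arguments in $G$. It follows that $T_IY_z\to\gamma>0$ almost surely. Since $Y_z$ does not depend on $z$, the values $\hat\varphi_I$ do not converge to $\varphi^*$.
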